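# On the depth of the cuts in the hybrid proximal point method for equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid proximal point method of Khatibzadeh and Mohebbi uses cuts whose depths $\gamma_n$ lie in $[\varepsilon,\frac12]$. We ask which depths guarantee convergence for all data. In every uniformly convex and uniformly smooth space $E$, the largest admissible depth is a constant $\Gamma(E)\in[\frac12,1]$, which we compute for $L^p$. In an $L^p$ space of dimension at least two, $1<p<\infty$, a positive sequence is admissible if and only if $\gamma_n\le\Gamma(L^p)$ for all $n$ and $\sum\gamma_n^{\max\{2,p\}}=\infty$. For one monotone bifunction and a fixed proximal parameter in a Hilbert space, the exact condition on depths in $(0,1]$ is instead $\sum\gamma_n=\infty$. Finally, the sufficiency of this last condition characterizes Hilbert spaces among the spaces $E$ of dimension at least three which are 2-uniformly convex or 2-uniformly smooth.

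*Mathematics Subject Classification.* 90C25, 47J25, 46B20, 46C15.

*Key words and phrases.* Equilibrium problem, hybrid projection method, relaxation parameter, symmetry coefficient, characterization of Hilbert spaces.

## 1. Introduction

Throughout, $E\ne\{0\}$ is a real uniformly convex and uniformly smooth Banach space, $J:E\to E^*$ is its normalized duality mapping, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C$, the minimizer of $\phi(\cdot,x)$ over $C$ is written $P_Cx$. Given a nonempty closed convex set $K\subset E$ and bifunctions $f_n:K\times K\to\mathbb R$, one looks for a point of
$$S=\{x\in K: f_n(x,y)\ge0\text{ for all }y\in K\text{ and all }n\}.$$

Khatibzadeh and Mohebbi [10, Algorithm 6.1] proposed the following method. Start from $x^0\in E$. Given $x^n$, find $z^n\in K$ with
$$f_n(z^n,y)+\lambda_n\langle y-z^n,Jz^n-Jx^n\rangle\ge0,\qquad\forall y\in K,\tag{1.1}$$
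and put
$$\begin{aligned}
H_n&=\{y\in E:\langle y-x^n,Jz^n-Jx^n\rangle\ge\gamma_n\phi(x^n,z^n)\},\\
W_n&=\{y\in E:\langle y-x^n,Jx^n-Jx^0\rangle\ge0\},\\
x^{n+1}&=P_{H_n\cap W_n}x^0 .
\end{aligned}\tag{1.2}$$
We call $\gamma_n>0$ the *depth* of the cut $H_n$. For pseudo-monotone bifunctions, under the assumptions recalled in Section 2, they proved that $x^n\to P_Sx^0$ whenever $\gamma_n\in[\varepsilon,\frac12]$ for some $\varepsilon>0$.

Schemes of this kind originate with Haugazeau [6]. Solodov and Svaiter [15] and Bauschke and Combettes [3] combined them with proximal steps in Hilbert spaces, and Kamimura and Takahashi [9] did so in Banach spaces, with a cut passing through $z^n$. Shallower cuts appear in the work of Combettes [5], Nakajo and Takahashi [12], and Matsushita and Takahashi [11]. In these results the relaxation parameter is bounded away from zero.

Neither end of the interval $[\varepsilon,\frac12]$ depends on the space. We show that both of the true limits do. Put
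$$\Gamma(E)=\inf_{x\ne y}\frac{\langle x-y,Jx-Jy\rangle}{\phi(x,y)}=\frac{1+\alpha(E)}2,\qquad \alpha(E)=\inf_{x\neq y}\frac{\phi(y,x)}{\phi(x,y)} .$$
The number $\alpha(E)$ is the symmetry coefficient of $\frac12\|\cdot\|^2$ in the sense of Bauschke, Bolte and Teboulle [2], who used it to bound the step size of a Bregman gradient method. Our results go beyond [10, Theorem 6.4] in four directions.

a) The exact upper limit for the depths is $\Gamma(E)$. The constant $\frac12$ is the best one valid in all spaces, but it can be increased in each $L^p$, $1<p<\infty$.

b) The depths may tend to zero. In dimension at least two, the exact condition is $\sum\gamma_n^2=\infty$ in 2-uniformly convex spaces and $\sum\gamma_n^{\max\{2,p\}}=\infty$ in $L^p$. One convex function, with $\lambda_n$ taking three values, already forces these conditions.

c) For one monotone bifunction and constant $\lambda_n$ in a Hilbert space, the exact condition is $\sum\gamma_n=\infty$.

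d) The condition in c) is insufficient, even for convex minimization, in every non-Hilbert space $E$ of dimension at least three which is 2-uniformly convex or 2-uniformly smooth.

Section 2 fixes the assumptions and collects some facts about $\phi$. Section 3 proves convergence, and Section 4 shows that the conditions on the depths are necessary. Sections 5 and 6 prove c) and d). Section 7 treats $L^p$.

## 2. Preliminaries

The data $(K,\{f_n\},\{\lambda_n\},x^0)$ are always subject to the hypotheses of [10, Theorem 6.4]:

- **B1.** $f_n(x,x)=0$, $f_n(\cdot,y)$ is upper semicontinuous, and $f_n(x,\cdot)$ is convex and lower semicontinuous.
- **B2.** $f_n(x,y)\ge0$ implies $f_n(y,x)\le0$.
- **B3.** $\{\lambda_n\}$ is bounded, and $f_n(x,y)+f_n(y,x)\le\theta_n\langle x-y,Jx-Jy\rangle$ with $0\le\theta_n<\lambda_n$.
- **B4.** $S\neq\varnothing$. If $n_k\uparrow\infty$, $K\ni y^k\rightharpoonup z$ and $\limsup_k f_{n_k}(y^k,y)\ge0$ for every $y\in K$, then $z\in S$.

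Under these hypotheses $S$ is closed and convex, and (1.1) has a unique solution (see [7] and [10, Proposition 2.4]).

**Definition 2.1.** A positive sequence $\{\gamma_n\}$ is *admissible* in $E$ if, for all data satisfying B1–B4, the iteration (1.1)–(1.2) is well defined and $x^n\to P_Sx^0$ in norm.

Our counterexamples use $K=E$ and $f_g(x,y)=g(y)-g(x)$, where $g$ is a Lipschitz convex function which attains its minimum. If $f_n=f_g$ for all $n$, then B1–B4 hold for every bounded positive sequence $\{\lambda_n\}$, with $S=\operatorname{Argmin}g$, because $g$ is weakly lower semicontinuous. In this case (1.1) says that
$$-\lambda_n(Jz^n-Jx^n)\in\partial g(z^n).$$

The mappings $J$ and $J^{-1}$ are uniformly continuous on bounded sets. For bounded sequences, $\phi(x^k,y^k)\to0$ implies $\|x^k-y^k\|\to0$. A point $x\in C$ equals $P_Cx^0$ exactly when $\langle y-x,Jx-Jx^0\rangle\ge0$ for all $y\in C$ (see [9]). Direct computation gives
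$$\phi(y,x^0)=\phi(y,x)+\phi(x,x^0)+2\langle y-x,Jx-Jx^0\rangle\tag{2.1}$$
and, for unit vectors $u,v$ and $a,b\ge0$,
$$\phi(au,bv)=(a-b)^2+ab\,\phi(u,v).\tag{2.2}$$

For $r\ge2$, the space $E$ is *$r$-uniformly convex* if there is $c>0$ with $1-\|\frac{u+v}2\|\ge c\|u-v\|^r$ for all unit vectors $u,v$. It is 2-uniformly convex exactly when $\|\cdot\|^2$ is strongly convex, and it is *2-uniformly smooth* exactly when $E^*$ is 2-uniformly convex. The space $L^p$ is $\max\{2,p\}$-uniformly convex (see [1]).

**Proposition 2.2.** (i) *We have $\frac12\le\Gamma(E)=\Gamma(E^*)\le1$, and $\Gamma(E)=1$ if and only if $E$ is a Hilbert space.*

(ii) *The infimum defining $\alpha(E)$ may be restricted to unit vectors.*

(iii) *If $E$ is $r$-uniformly convex and $R>0$, there is $c_R>0$ such that $\phi(x,y)\ge c_R\|x-y\|^r$ whenever $\|x\|,\|y\|\le R$.*

*Proof.* (i) Interchanging $x$ and $y$ shows that $0\le\alpha(E)\le1$. The equality $\Gamma(E)=\Gamma(E^*)$ follows from $\phi_{E^*}(Jy,Jx)=\phi(x,y)$. Moreover, $\alpha(E)=1$ means that $\langle x,Jy\rangle$ is symmetric, in which case it is an inner product inducing the norm. The converse is clear.

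(ii) This follows from (2.2), since the restricted infimum is also at most $1$.

(iii) For unit vectors, $\phi(u,v)=4-2\langle u+v,Jv\rangle\ge4c\|u-v\|^r$. Write $x=au$, $y=bv$ and $m=\min\{a,b\}$. By (2.2),
$$\phi(x,y)\ge R^{2-r}\big(|a-b|^r+4c\,(m\|u-v\|)^r\big),$$
while $\|x-y\|\le|a-b|+m\|u-v\|$. □

## 3. Strong convergence

From now on we write
$$w^n=Jz^n-Jx^n,\qquad d^n=x^{n+1}-x^n .$$
As long as the iteration is defined, (2.1) gives
$$\phi(y,x^n)+\phi(x^n,x^0)\le\phi(y,x^0),\qquad\forall y\in W_n.\tag{3.1}$$
In particular, $\phi(x^n,x^0)$ is nondecreasing. The constraints in (1.2) are affine, so there are Lagrange multipliers $a_n,b_n\ge0$ with
$$Jx^{n+1}-Jx^0=b_n(Jx^n-Jx^0)+a_nw^n,\qquad b_n\langle d^n,Jx^n-Jx^0\rangle=0 .\tag{3.2}$$
If $w^n\ne0$, then $x^n=P_{W_n}x^0$ lies outside $H_n$, and hence
$$a_n>0,\qquad\langle d^n,w^n\rangle=\gamma_n\phi(x^n,z^n).\tag{3.3}$$

The next lemma is the usual argument for hybrid methods [9, 10, 15], stated as an alternative.

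**Lemma 3.1.** *Suppose that $0<\gamma_n\le\Gamma(E)$ for all $n$. Then the iteration is well defined, $S\subset H_n\cap W_n$, the sequences $\{x^n\}$ and $\{z^n\}$ are bounded, and $\sum\phi(x^{n+1},x^n)<\infty$. Moreover, either $x^n\to P_Sx^0$, or there is $c>0$ such that*
$$\phi(x^n,z^n)\ge c\quad\text{and}\quad\|d^n\|\ge c\gamma_n\qquad\text{for all large }n.\tag{3.4}$$

*Proof.* Let $s\in S$. By B2 and (1.1), $\langle s-z^n,w^n\rangle\ge0$. Thus $\phi(s,z^n)\le\phi(s,x^n)$, and
$$\langle s-x^n,w^n\rangle\ge\langle z^n-x^n,w^n\rangle\ge\Gamma(E)\phi(x^n,z^n).\tag{3.5}$$
So $S\subset H_n$. Since $W_0=E$ and $H_n\cap W_n\subset W_{n+1}$, induction gives $S\subset H_n\cap W_n$ for all $n$. Boundedness and summability follow from (3.1), applied with $y=s$ and $y=x^{n+1}$.

Now let $s=P_Sx^0$, and suppose that $\liminf\phi(x^n,z^n)=0$. Along a subsequence, $w^n\to0$ and $x^n,z^n$ converge weakly to the same point $z$. By (1.1) and B4, $z\in S$. Therefore
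$$\phi(s,x^0)\le\phi(z,x^0)\le\lim_n\phi(x^n,x^0),$$
and (3.1) gives $\phi(s,x^n)\to0$ along the whole sequence.

If instead $\liminf\phi(x^n,z^n)>0$, then (3.4) follows from (3.3) and the boundedness of $\{w^n\}$. □

**Theorem 3.2.** *Suppose that $0<\gamma_n\le\Gamma(E)$ for all $n$. Then $\{\gamma_n\}$ is admissible in each of the following cases:*

(i) *$\limsup\gamma_n>0$;*

(ii) *$E$ is $r$-uniformly convex and $\sum\gamma_n^r=\infty$.*

*Proof.* By Lemma 3.1, $d^n\to0$. In case (ii), Proposition 2.2(iii) also gives $\sum\|d^n\|^r<\infty$. So (3.4) is impossible in both cases. □

## 4. Necessity of the conditions

We first show that a single cut deeper than $\Gamma(E)$ can destroy convergence.

**Theorem 4.1.** *Every admissible sequence satisfies $\gamma_n\le\Gamma(E)$ for all $n$. In particular, a constant depth $\gamma>0$ is admissible if and only if $\gamma\le\Gamma(E)$.*

*Proof.* Suppose that $\gamma_m>\Gamma(E)$. Choose $x^0\ne z$ such that $w=Jz-Jx^0$ satisfies
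$$\langle z-x^0,w\rangle<\gamma_m\phi(x^0,z).$$
Let $g(y)=\|w\|\,\|y-z\|$ and $\lambda_n=1$. Take $f_n=0$ for $n<m$ and $f_n=f_g$ for $n\ge m$. Then B1–B4 hold, $S=\{z\}$, $x^m=x^0$ and $z^m=z$.

The point $z$ is the unique minimizer of $\phi(\cdot,x^0)$ over $\{y:\langle y-z,w\rangle\ge0\}$. This half-space contains $H_m$, and $z\notin H_m$. Hence $\phi(x^{m+1},x^0)>\phi(z,x^0)$. Since $\phi(x^n,x^0)$ is nondecreasing, the iteration either breaks down or stays away from $z$. The last assertion now follows from Theorem 3.2(i). □

For shallow cuts, we make the iterates zigzag across a flat part of a sphere.

**Theorem 4.2.** *Let $r\ge2$ and $r'=r/(r-1)$. Suppose that there are $e,\eta\in E^*$ and $c>0$ with*
$$\|e\|=1,\qquad\|e+u\eta\|\ge1+c|u|^{r'}\quad\text{for }|u|\le1.\tag{4.1}$$
*Let $0<\gamma_n\le\Gamma(E)$ and $\sum\gamma_n^r<\infty$. Then there are a Lipschitz convex function $g$ attaining its minimum, and a positive sequence $\{\lambda_n\}$ with at most three values, such that the iterates for $f_n=f_g$ and $x^0=0$ stay at positive distance from $S$.*

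*Proof.* After shrinking $\eta$ and $c$, we may assume that $\|\eta\|\le\frac14$. Consider the convex cone
$$\mathcal C=\{A(e+u\eta):A\ge0,\ |u|\le1\}.$$
If $Jx=A(e+u\eta)\in\mathcal C$, then $\|x\|\ge A$ and $\langle x,e+u\eta\rangle\ge\|x\|$. Therefore
$$\tfrac34\|x\|\le\langle x,e\rangle\le\|x\|,\qquad\tfrac12\|x\|\le\langle x,e\pm\eta\rangle\le\tfrac54\|x\| .\tag{4.2}$$
For $x\ne0$, the number $\langle x,\eta\rangle/\|x\|$ is the derivative at $u$ of the convex function $u\mapsto\|e+u\eta\|$. By (4.1), it has the sign of $u$ and absolute value at least $c|u|^{r'-1}$. So, with $C_0=c^{1-r}$,
$$|u|\le C_0\big(|\langle x,\eta\rangle|/\|x\|\big)^{r-1}.\tag{4.3}$$

Define
$$g(y)=\max\big\{-\langle y,e+\eta\rangle,\ -\tfrac15\langle y,e-\eta\rangle-3,\ -7\big\}.$$
The minimum $-7$ is attained, and all minimizers have norm greater than $5$. Let $Jx\in\mathcal C$ and $\|x\|\le1$. By (4.2), the proximal point $z$ of $x$ is as follows.

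- If $\lambda=1/t$ with $0<t\le1$, then $Jz=Jx+t(e+\eta)$. Indeed, this point satisfies $\|z\|\le\frac94$, so the first term of $g$ is active at $z$.
- If $\lambda=1/60$, then $Jz=Jx+12(e-\eta)$. Indeed, this point satisfies $12\le\|z\|\le16$, so the second term is active at $z$.

Fix a small $\varepsilon\in(0,\frac14)$, and choose $M\ge1$ with $\sum_{n\ge M}(289\gamma_n)^r\le\varepsilon^r$. For $n<M$ take $\lambda_n=1/t$, where $t=\varepsilon/(2M)$. During these steps $Jx^n$ moves along the ray through $e+\eta$, and $\|x^{n+1}\|-\|x^n\|=\gamma_nt\|e+\eta\|$. Hence $0<\|x^M\|\le\varepsilon$.

Let $n\ge M$, and suppose that all iterates up to $x^n$ lie in the unit ball and are mapped by $J$ into $\mathcal C$. Write
$$Jx^n=A_n(e+u_n\eta),\qquad X_n=\langle x^n,e\rangle,\qquad Y_n=\langle x^n,\eta\rangle .$$
If $u_n>0$, take $\lambda_n=1/60$ and $\sigma_n=-1$. Otherwise take $\lambda_n=1$ and $\sigma_n=1$. Then $\sigma_nY_n\le0$, and $Jx^{n+1}\in\mathcal C$ by (3.2). Since $\phi(x^n,z^n)\le17^2$, the increments $\Delta X_n=X_{n+1}-X_n$ and $\Delta Y_n=Y_{n+1}-Y_n$ satisfy
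$$\Delta X_n+\sigma_n\Delta Y_n=h_n,\qquad\Delta X_n+u_n\Delta Y_n\ge0,\qquad\text{where }0<h_n\le289\gamma_n .$$
If $b_n>0$, the second relation is an equality, so
$$\Delta Y_n=\frac{h_n}{\sigma_n-u_n},\qquad\Delta X_n=|u_n|\,|\Delta Y_n|.\tag{4.4}$$
If $b_n=0$, then $u_{n+1}=\sigma_n$, so $\sigma_n\Delta Y_n>0$, and also $(\sigma_n-u_n)\Delta Y_n\le h_n$. As $|\sigma_n-u_n|\ge1$, in both cases
$$0<\sigma_n\Delta Y_n\le h_n,\qquad0\le\Delta X_n\le h_n,\qquad|Y_{n+1}|\le\max\{|Y_n|,h_n\}\le\varepsilon .$$
Considering separately $|\Delta Y_n|\le|Y_n|$ and $|\Delta Y_n|>|Y_n|$, we obtain
$$|Y_n|^{r-1}|\Delta Y_n|\le|Y_n|^r-|Y_{n+1}|^r+2h_n^r.\tag{4.5}$$

Suppose that $X_n\ge\frac14$. For small $\varepsilon$, (4.3) gives $|u_{n+1}|\le C_0(4\varepsilon)^{r-1}<1$, so $b_n>0$. By (4.3)–(4.5),
$$\Delta X_n\le C_04^{r-1}\big(|Y_n|^r-|Y_{n+1}|^r+2h_n^r\big).$$
Summing from the first index at which $X$ reaches $\frac14$, we get
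$$X_{n+1}\le\tfrac14+\varepsilon+3C_04^{r-1}\varepsilon^r\le\tfrac34$$
for small $\varepsilon$. The same bound is immediate if $X_n<\frac14$. By (4.2), $\|x^{n+1}\|\le1$. Thus all iterates remain in the unit ball. □

**Corollary 4.3.** *Let $\dim E\ge2$. Every admissible sequence satisfies*
$$\gamma_n\le\Gamma(E)\ \text{ for all }n,\qquad\sum\gamma_n^2=\infty .$$
*If $E$ is 2-uniformly convex, these conditions are also sufficient.*

*Proof.* By Theorems 3.2, 4.1 and 4.2, it suffices to verify (4.1) with $r=2$. Put a Euclidean norm $|\cdot|$ on a plane in $E^*$. Let $e$ maximize it over the $\|\cdot\|$-unit sphere of that plane, and rescale $|\cdot|$ so that $|e|=1$. Then $\|\cdot\|\ge|\cdot|$ on the plane. If $\eta\ne0$ is orthogonal to $e$, then $\|e+u\eta\|\ge(1+u^2|\eta|^2)^{1/2}$. □

## 5. One monotone bifunction in a Hilbert space

Corollary 4.3 applies to Hilbert spaces, but its counterexample varies $\lambda_n$. When the parameter is fixed and the bifunction is monotone, much shallower cuts suffice. To prove this, we compare $x^n$ with a point of Browder's approximating curve [4] at the same distance from $x^0$.

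**Theorem 5.1.** *Let $E$ be a Hilbert space and $0<\gamma_n\le1$. The following are equivalent:*

(i) *$\sum\gamma_n=\infty$;*

(ii) *$x^n\to P_Sx^0$ for all data in which $\lambda_n=\lambda$ and $f_n=f$ are independent of $n$ and $f(x,y)+f(y,x)\le0$ on $K\times K$.*

*Proof.* Suppose that $\sum\gamma_n<\infty$. Take a unit vector $e$, $x^0=0$, $\lambda=1$ and $g(y)=\max\{-\langle y,e\rangle,-1-\sum\gamma_n\}$. Then $x^n=(\gamma_0+\dots+\gamma_{n-1})e$, so (ii) fails.

Conversely, suppose that convergence fails for some data as in (ii). We show that $\sum\gamma_n<\infty$. After a translation, $x^0=0$. Put $s=P_S0$. Let $Tx$ be the solution of (1.1) with $x$ in place of $x^n$, and let $w(x)=Tx-x$. Adding the inequalities for $Tx$ and $Ty$ gives
$$\langle x-y,w(x)-w(y)\rangle\le-\|w(x)-w(y)\|^2.\tag{5.1}$$
Thus $w$ and $T$ are nonexpansive. The zero set of $w$ is $S$.

By (3.1), $R_n=\|x^n\|$ increases to a limit $R<\|s\|$. By Lemma 3.1, there is $\rho>0$ such that $\|w^n\|\ge\rho$, $\gamma_n\le\frac12$ and $R_n>0$ for all large $n$. We consider only such $n$. Put $h_n=\gamma_n\|w^n\|^2$. By (3.2) and (3.3),
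$$x^{n+1}=b_nx^n+a_nw^n,\qquad a_nh_n=\langle d^n,x^{n+1}\rangle=\|d^n\|^2+\langle d^n,x^n\rangle\le R_{n+1}^2-R_n^2.\tag{5.2}$$
Hence $\sum a_nh_n<\infty$.

*Step 1: a normalization.* Let $\sigma_n=\langle s-x^n,x^n\rangle\ge0$ and $\tau_n=\langle s-x^{n+1},w^n\rangle$. By (3.2), (3.3) and (3.5),
$$\sigma_{n+1}=b_n\sigma_n+a_n\tau_n,\qquad\tau_n\ge(1-\gamma_n)\|w^n\|^2\ge\tfrac12\|w^n\|^2.\tag{5.3}$$
So $\sigma_n>0$ eventually. Since $R_{n+1}\le b_nR_n+a_n\|w^n\|$, we have
$$R_{n+1}/\sigma_{n+1}\le\max\{R_n/\sigma_n,\ 2/\rho\}.$$
Therefore $\sigma_n$ eventually lies between two positive constants.

*Step 2: the comparison points.* For $\mu>0$, let $p(\mu)$ be the fixed point of $T/(1+\mu)$, so that $w(p(\mu))=\mu p(\mu)$. From (5.1),
$$\|p(\mu)\|\le\min\Big\{\|s\|,\frac{\|w(0)\|}\mu\Big\},\qquad\|p(\mu)-p(\mu')\|\le\frac{|\mu-\mu'|}{\mu}\|s\| .$$
Browder's theorem [4] states that $p(\mu)\to s$ as $\mu\downarrow0$. Thus
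$$\mu_n=\max\{\mu>0:\|p(\mu)\|\ge R_n\}$$
is well defined and nonincreasing. It is bounded away from zero because $R<\|s\|$. The points $p^n=p(\mu_n)$ consequently satisfy
$$\|p^n\|=R_n,\qquad\sum\|p^{n+1}-p^n\|<\infty .$$

*Step 3: the distance to the comparison points.* Put $q_n=\langle x^n-p^n,x^n\rangle=\frac12\|x^n-p^n\|^2$. By (5.1),
$$\langle x^n-p^n,w^n\rangle\le\mu_n\langle x^n-p^n,p^n\rangle\le0 .$$
Hence (5.2) gives $q_{n+1}\le b_nq_n+\epsilon_n$, where $\epsilon_n=a_nh_n+R\|p^{n+1}-p^n\|$ is summable. Dividing by $\sigma_{n+1}$ and using (5.3), we get
$$\frac{q_{n+1}}{\sigma_{n+1}}\le\frac{q_n}{\sigma_n}-\frac{\tau_n}{\sigma_n\sigma_{n+1}}\,a_nq_n+\frac{\epsilon_n}{\sigma_{n+1}} .$$
By Step 1, $\sum a_nq_n<\infty$.

Finally, $\|w^n-\mu_nx^n\|\le(1+\mu_n)\sqrt{2q_n}$. By (5.2), both $\|d^n\|^2$ and $\langle d^n,x^n\rangle$ are at most $a_nh_n$. Therefore
$$h_n=\mu_n\langle d^n,x^n\rangle+\langle d^n,w^n-\mu_nx^n\rangle\le\mu_na_nh_n+\tfrac12h_n+(1+\mu_n)^2a_nq_n .$$
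So $\sum h_n<\infty$. Since $h_n\ge\rho^2\gamma_n$, the proof is complete. □

**Remark 5.2.** Let $U$ be a nonexpansive self-mapping of a Hilbert space with a fixed point. Then $w=\frac12(U-I)$ satisfies (5.1), and the same proof applies, with the demiclosedness principle in place of B4. The method of [12] with Mann parameters $\alpha_n\in[0,1)$ is (1.2) with $z^n=\frac12(x^n+Ux^n)$ and $\gamma_n=1-\alpha_n$. So, for mappings defined on the whole space, its hypothesis $\sup\alpha_n<1$ can be replaced by $\sum(1-\alpha_n)=\infty$.

## 6. A characterization of Hilbert spaces

With shallow cuts, the iterates slide along a level surface of $\phi(\cdot,x^0)$. We show that outside Hilbert spaces this motion can be trapped in an annulus, even for a single convex function.

**Theorem 6.1.** *Suppose that $\dim E\ge3$ and that $E$ is 2-uniformly convex or 2-uniformly smooth. The following are equivalent:*

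(i) *$E$ is a Hilbert space;*

(ii) *for every Lipschitz convex function $g$ attaining its minimum, every $x^0$, and all $\gamma_n\in(0,\frac12]$ with $\sum\gamma_n=\infty$, the iterates for $f_n=f_g$ and $\lambda_n=1$ converge to $P_Sx^0$.*

Theorem 5.1 gives (i)$\Rightarrow$(ii). The converse needs three lemmas.

Let $F$ be a three-dimensional subspace of $E^*$, let $\pi:E\to F^*$ be the canonical quotient map, and let $\psi=\frac12\|\cdot\|^2$ on $F$. Then $\nabla\psi=\pi J^{-1}$ is a homeomorphism of $F$ onto $F^*$. Its inverse is $\nabla\psi^*$, where $\psi^*=\frac12\|\cdot\|_{F^*}^2$. Call $\xi\in F$ *regular* if $\nabla\psi$ has a symmetric positive definite Fréchet derivative $\psi''(\xi)$ at $\xi$. By homogeneity, $\psi''(t\xi)=\psi''(\xi)$ for $t\ne0$, and $\psi''(\xi)\xi=\nabla\psi(\xi)$.

**Lemma 6.2.** *Suppose that $F$ is not Euclidean. Let $D$ be a dense set of regular points which is invariant under multiplication by nonzero scalars. Then there are $\bar\xi,\bar\zeta\in D$ such that, with*
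$$\eta=\bar\zeta-\bar\xi,\qquad P=\psi''(\bar\xi),\qquad Q=\psi''(\bar\zeta),$$
*the vectors $P\eta$ and $Q\eta$ are linearly independent.*

*Proof.* Suppose not, and take linearly independent $\xi,\zeta\in D$. Applying the assumption to their multiples, we see that every $t\zeta-s\xi$ with $st\ne0$ is an eigenvector of $\psi''(\xi)^{-1}\psi''(\zeta)$. This operator is therefore a scalar $c$ on the span of $\xi$ and $\zeta$, and $c>0$ by positive definiteness. Hence
$$\langle\nabla\psi(\zeta),\xi\rangle=c\langle\psi''(\xi)\zeta,\xi\rangle=c\langle\nabla\psi(\xi),\zeta\rangle .$$
By density, $\langle\nabla\psi(\zeta),\xi\rangle\langle\nabla\psi(\xi),\zeta\rangle\ge0$ for all $\xi,\zeta\in F$.

Now let $\xi\ne0$ and $\langle\nabla\psi(\xi),\zeta\rangle=0$. Replace $\zeta$ by $\zeta+t\xi$ in the last inequality, and let $t\to0$ from both sides. This gives $\langle\nabla\psi(\zeta),\xi\rangle=0$. Thus Birkhoff orthogonality is symmetric in $F$. A normed space of dimension at least three with this property is Euclidean [8], a contradiction. □

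Fix such a pair. Give $F$ the inner product $(a,b)=\langle Qa,b\rangle$, with norm $|\cdot|$. Let $V=\{v\in F:\langle P\eta,v\rangle=0\}$. Then $F=V\oplus\mathbb R\eta$, and we write $\Pi$ for the projection onto $V$ along $\eta$. Lemma 6.2 says that $\Pi$ is not an orthogonal projection. This allows the projected gradient of a convex function to rotate. Gradients and subgradients of the function $G$ below refer to $(\cdot,\cdot)$.

**Lemma 6.3.** *There are a compact set $\mathcal A\subset V$ containing $0$, a Lipschitz convex function $G:F\to\mathbb R$ which is smooth near $\mathcal A$, and $\delta>0$ with the following property. If $v\in\mathcal A$, $Y\in V$ and $|Y+\Pi\nabla G(v)|\le\delta$, then $|Y|\ge\delta$, and $v+tY\in\mathcal A$ for $0\le t\le\delta/|Y|$.*

*Proof.* Let $\nu$ be a unit normal to $V$. Since $\Pi\nu\ne0$, there are orthonormal coordinates $(v_1,v_2)$ on $V$ in which $\Pi\nu=(\beta,0)$ with $\beta>0$. Put
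$$\sigma=1+v_1-v_2,\qquad\tau=v_2,\qquad q_\pm=\sigma^2\pm\sigma\tau+\tau^2,\qquad\mathcal A=\{q_-\ge1,\ q_+\le8\}.$$
Since $q_+\le3q_-$, there is a smooth function $\chi$ on $V$ which equals $1$ on $\{q_-\le2\}$ and $-1$ on $\{q_+\ge7\}$. Consider the vector field
$$X=(X_1,X_2)=(\sigma-\tau+\chi\sigma,\ \sigma).$$
Along $X$ we have $\dot\tau=\sigma$ and $\dot\sigma=-\tau+\chi\sigma$. So $X$ has no zero in $\mathcal A$. Moreover, $\dot q_-=q_-$ on $\{q_-\le2\}$ and $\dot q_+=-q_+$ on $\{q_+\ge7\}$. Thus $X$ points strictly into $\mathcal A$ on both boundary curves. By compactness, the stated property holds for some $\delta>0$ with $X$ in place of $-\Pi\nabla G$.

It remains to realize $X$ in this form. Put $U=\frac12(\sigma^2+v_1^2)$ and $a=(X_1+\partial_1U)/\beta$, and define
$$G_0(v+t\nu)=U(v)-t\,a(v)+Ct^2\qquad(v\in V,\ t\in\mathbb R).$$
On $V$ we have $-\Pi\nabla G_0=-\nabla U+a\,\Pi\nu=X$. Take a closed disc in $V$ containing $\mathcal A$. Since $U$ has a positive definite Hessian, so does $G_0$ at the points of this disc when $C$ is large. Hence $G_0$ is convex on a compact convex neighborhood of the disc in $F$. Let $G$ be the supremum of the tangent affine functions of $G_0$ at the points of that neighborhood. □

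**Lemma 6.4.** *For a pair as in Lemma 6.2, there are a Lipschitz convex function $g$ on $E$ attaining its minimum, a point $x^0$, depths $\gamma_0,\dots,\gamma_{M-1}\in(0,\frac12]$, a number $\kappa>0$, and a nonnegative function $\omega(t)=o(t)$ $(t\downarrow0)$ with the following property. If $\gamma_n\in(0,\frac12]$ for $n\ge M$ and*
$$\sum_{n\ge M}\omega(\gamma_n)\le\kappa,$$
*then the iterates for $f_n=f_g$ and $\lambda_n=1$ stay at positive distance from $S$. If $\psi$ is $C^2$ near $\bar\xi$, one can take $\omega(t)=Ct^2$.*

*Proof.* Let $C_G$ be a Lipschitz constant of $G$. Choose $\varepsilon>0$ so that $G$ is differentiable at $a$, with
$$|\Pi\nabla G(a)-\Pi\nabla G(v)|\le\delta/3,\quad\text{whenever }v\in\mathcal A\text{ and }|a-v|\le\varepsilon(C_G+1).\tag{6.1}$$
Then choose $L>0$ so that $|v|\le L\varepsilon\delta/3$ on $\mathcal A$. Put
$$\xi_0=\bar\xi-L\eta,\qquad y(t)=J^{-1}(\xi_0+t\eta),\qquad x^0=y(0),\qquad\bar z=y(L+1)=J^{-1}\bar\zeta .$$
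The function $\ell(t)=\langle y(t),\eta\rangle$ is continuous and strictly increasing. A last parameter $\rho>0$ will be taken small after all the others are fixed.

*Step 1: the function and the first iterates.* Let $m>0$ be the minimum of $\phi(y(t),y(t+k))$ over $0\le t\le L$ and $1\le k\le2$. Choose $M$ so that $\Delta=L/M\le1$ and $\ell(t+\Delta)-\ell(t)\le m/4$ on $[0,L]$. Put $k=1+\Delta/2$, and fix $\ell_*$ with $\ell(L+1-\Delta/2)<\ell_*<\ell(L+1)$. Let $g=\max\{g_1,g_2,g_3\}$, where
$$\begin{aligned}
g_1(y)&=k(\ell_*-\langle y,\eta\rangle),\\
g_2(y)&=\ell_*-\langle y,\eta\rangle+\varepsilon\rho^2\,G\big(\rho^{-1}Q^{-1}\pi(y-\bar z)\big),\\
g_3(y)&=\ell_*-\ell(L+1)-1 .
\end{aligned}$$
The last term of $g_2$ has Lipschitz constant $O(\rho)$ and is $O(\rho)$ on bounded sets. Hence, for small $\rho$:

- $g$ attains its minimum, which is the negative constant $g_3$;
- $g=g_1$ at the points $y(n\Delta+k)$, $0\le n<M$;
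- $g=g_2$ on a neighborhood of $\bar z$ which is independent of $\rho$.

For $n<M$ put
$$\gamma_n=\frac{k\,[\ell((n+1)\Delta)-\ell(n\Delta)]}{\phi(y(n\Delta),y(n\Delta+k))}\in(0,\tfrac12].$$
If $x^n=y(n\Delta)$, then $z^n=y(n\Delta+k)$ and $H_n=\{y:\langle y,\eta\rangle\ge\ell((n+1)\Delta)\}\subset W_n$. So $x^{n+1}=y((n+1)\Delta)$. It follows that $Jx^M=\bar\xi$.

*Step 2: the trapping set.* For $\xi\in F$ put
$$\Lambda(\xi)=\phi(J^{-1}\xi,x^0)=2\psi(\xi)-2\langle\nabla\psi(\xi),\xi_0\rangle+2\psi(\xi_0).$$
By (2.1) and the monotonicity of $J$, the function $\Lambda$ increases along rays issuing from $\xi_0$. Its derivative at $\bar\xi$ is $2LP\eta$. Let $\mathcal T$ be the set of points
$$\xi=\xi_0+B(L\eta+\rho v)\quad\text{with}\quad B>0,\quad v\in\mathcal A,\quad0\le\Lambda(\xi)-\Lambda(\bar\xi)\le\rho^2.\tag{6.2}$$
It contains $\bar\xi$. For fixed $s>0$ and $B=1\pm\rho s/L$, we have
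$$\Lambda\big(\xi_0+B(L\eta+\rho v)\big)-\Lambda(\bar\xi)=\pm2L\rho s\langle P\eta,\eta\rangle+o(\rho)$$
uniformly in $v\in\mathcal A$. Since $s$ is arbitrary, monotonicity along rays gives, uniformly on $\mathcal T$,
$$B=1+o(\rho),\qquad\xi=\bar\xi+\rho v+o(\rho).\tag{6.3}$$
Since $g_1(y(t))>0$ for $t\le L$, the set $J^{-1}\mathcal T$ and the points $x^0,\dots,x^M$ lie at positive distance from $S$ when $\rho$ is small.

*Step 3: the cuts on the trapping set.* Let $Jx=\xi\in\mathcal T$, and let $z$ be the proximal point of $x$ for $g_2$ with $\lambda=1$. Then
$$w:=Jz-Jx=\eta-\varepsilon\rho u,\qquad\text{where }u\in\partial G(a),\quad a=\rho^{-1}Q^{-1}\pi(z-\bar z).$$
Since $|u|\le C_G$, (6.3) gives $Jz=\bar\zeta+\rho(v-\varepsilon u)+o(\rho)$. Thus $z$ is close to $\bar z$, and it is also the proximal point of $x$ for $g$. Differentiability of $\nabla\psi$ at $\bar\zeta$ gives $a=v-\varepsilon u+o(1)$. By (6.1), $|\Pi u-\Pi\nabla G(v)|\le\delta/3$ for small $\rho$.

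Decomposing $u$ in $V\oplus\mathbb R\eta$, we can write
$$w=B'(L\eta+\rho v'),\qquad LB'=1+O(\rho),\qquad v'=-L\varepsilon\,\Pi u+O(\rho)\in V.\tag{6.4}$$
By the choice of $L$, for small $\rho$ we have
$$\Big|\frac{v'-v}{L\varepsilon}+\Pi\nabla G(v)\Big|\le\delta\tag{6.5}$$
throughout $\mathcal T$. We now fix $\rho$.

*Step 4: the iterates remain trapped.* Suppose that $Jx^n=\xi\in\mathcal T$, and keep the notation of (6.2) and (6.4). By Lemma 6.3 and (6.5), $|v'-v|\ge L\varepsilon\delta$. So the pair $(\xi-\xi_0,w^n)$ lies in a fixed compact set of linearly independent pairs in $F$. Since $\phi(x^n,z^n)$ is bounded on $\mathcal T$, there is $d\in F^*$ with
$$\langle d,\xi-\xi_0\rangle=0,\qquad\langle d,w^n\rangle=\gamma_n\phi(x^n,z^n),\qquad\|d\|\le C_1\gamma_n,$$
where $C_1$ is independent of $\xi$ and $\gamma_n$.

Let $y\in E$ have minimal norm subject to $\pi y=\pi x^n+d$. Then $y\in H_n\cap W_n$. Also $\|\pi x^n\|=\|x^n\|$, because $Jx^n\in F$. By (2.1) and (3.1),
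$$\begin{aligned}
\phi(x^{n+1},x^n)&\le\phi(x^{n+1},x^0)-\phi(x^n,x^0)\le\phi(y,x^n)\\
&=2\big[\psi^*(\nabla\psi(\xi)+d)-\psi^*(\nabla\psi(\xi))-\langle d,\xi\rangle\big]\le\omega(\gamma_n).
\end{aligned}\tag{6.6}$$
Here $\omega(t)$ is the supremum of twice the bracket over $\xi\in\mathcal T$ and $\|d\|\le C_1t$. Since $\psi^*$ is $C^1$, $\omega(t)=o(t)$. If $\psi$ is $C^2$ near $\bar\xi$, then $\psi^*$ is $C^2$ near $\nabla\psi(\bar\xi)$. In that case, for $\rho$ small enough, $\omega(t)\le Ct^2$ on $(0,\frac12]$.

By (3.2), (6.2) and (6.4),
$$Jx^{n+1}=\xi_0+B^+(L\eta+\rho v^+)\qquad\text{with }B^+>0\text{ and }v^+\in[v,v'].$$
The coordinate $v$ is a uniformly continuous function of $\xi$ near $\mathcal T$. Hence there is $\kappa\in(0,\rho^2]$ such that $\phi(x^{n+1},x^n)\le\kappa$ implies $|v^+-v|\le\delta$. In that case $v^+\in\mathcal A$, by (6.5) and Lemma 6.3.

Suppose that $\sum_{n\ge M}\omega(\gamma_n)\le\kappa$. By induction, (6.6) keeps the coordinate $v$ in $\mathcal A$ and bounds the total increase of $\Lambda$ after step $M$ by $\rho^2$. So $Jx^n\in\mathcal T$ for all $n\ge M$. □

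*Proof of Theorem 6.1.* Suppose that $E$ is not a Hilbert space. The parallelogram law fails in $E^*$, so $E^*$ has a non-Euclidean three-dimensional subspace $F$.

By Alexandrov's theorem, the gradient of a differentiable convex function on a finite-dimensional space has a symmetric Fréchet derivative almost everywhere (see [14, Chapter 13]). If $E$ is 2-uniformly smooth, then $\psi$ is strongly convex, so almost every point of $F$ is regular. If $E$ is 2-uniformly convex, then so is its quotient $F^*$. Thus $\nabla\psi^*$ has a symmetric positive definite derivative on a dense set, and the image of this set under the homeomorphism $\nabla\psi^*$ consists of regular points. In both cases the regular points are dense, and Lemmas 6.2 and 6.4 apply.

For $j\ge1$, choose integers $N_j\ge2$ with $N_j\,\omega(1/N_j)\le2^{-j}\kappa$. After the first $M$ depths, use the depth $1/N_j$ exactly $N_j$ times, for $j=1,2,\dots$ in turn. Then $\sum\gamma_n=\infty$, while the iterates stay away from $S$. □

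## 7. A concrete example: the spaces $L^p$

For $1<p<\infty$ and real $a,b$, put
$$D_p(a,b)=|a|^p-p\,a\,|b|^{p-1}\operatorname{sgn}b+(p-1)|b|^p,\qquad\alpha_p=\inf_{a\ne b}\frac{D_p(b,a)}{D_p(a,b)} .$$
The number $\alpha_p$ is the symmetry coefficient of the scalar function $|t|^p$, which is studied in [13]. The quotient is homogeneous of degree zero and extends to a positive continuous function on the unit circle, with value $1$ where $a=b$. Evaluating it on the coordinate axes gives
$$0<\alpha_p\le\min\{p-1,(p-1)^{-1}\}.\tag{7.1}$$

**Theorem 7.1.** *Let $E=L^p(\mu)$ be real, with $1<p<\infty$ and $\dim E\ge2$.*

(i) *$\Gamma(E)=\frac12(1+\alpha_p)$.*

(ii) *A positive sequence $\{\gamma_n\}$ is admissible if and only if*
$$\gamma_n\le\tfrac12(1+\alpha_p)\ \text{ for all }n\qquad\text{and}\qquad\sum_n\gamma_n^{\max\{2,p\}}=\infty .$$

(iii) *Let $p\ne2$ and $\dim E\ge3$. Every square-summable sequence in $(0,\frac12]$ can be changed in finitely many terms, within $(0,\frac12]$, so that the method with $\lambda_n=1$ fails for a single Lipschitz convex function attaining its minimum.*

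*Proof.* (i) For unit vectors $x,y$, we have $\frac p2\phi(x,y)=\int D_p(x,y)\,d\mu$. By Proposition 2.2(ii), $\alpha(E)\ge\alpha_p$. For the reverse inequality, take disjointly supported unit vectors $e_1,e_2$ and real numbers $a\ne b$. For small $t>0$, put
$$x_t=ta\,e_1+(1-|ta|^p)^{1/p}e_2,\qquad y_t=tb\,e_1+(1-|tb|^p)^{1/p}e_2 .$$
Then $\frac p2\phi(x_t,y_t)=t^pD_p(a,b)+O(t^{2p})$, and similarly with the arguments interchanged. Letting $t\downarrow0$ gives $\alpha(E)\le\alpha_p$.

(ii) For $p\le2$ this is Corollary 4.3. Let $p>2$ and $q=p/(p-1)$. Disjointly supported unit vectors $e,\eta\in L^q(\mu)$ satisfy $\|e+u\eta\|=(1+|u|^q)^{1/q}$, so (4.1) holds with $r=p$. Now apply Theorems 3.2, 4.1 and 4.2.

(iii) Let $F\subset E^*$ be spanned by three disjointly supported unit vectors. It is isometric to $\ell_q^3$, where $q=p/(p-1)\ne2$. Away from the coordinate planes, $\nabla\psi$ and its inverse are smooth, so these points are regular. Apply Lemma 6.2 to this set, and then Lemma 6.4 with $\omega(t)=Ct^2$. Replace the first $M$ depths by those of Lemma 6.4, and decrease finitely many further depths so that $C\sum_{n\ge M}\gamma_n^2\le\kappa$. □

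**Example 7.2.** For $p=4$ we have $D_4(a,b)=(a-b)^2(a^2+2ab+3b^2)$. So $\alpha_4$ is the smaller root of $(3-t)(1-3t)=(1-t)^2$, which is the value $2-\sqrt3$ noted in [2]. By Theorem 7.1 and Proposition 2.2(i),
$$\Gamma(L^4)=\Gamma(L^{4/3})=\frac{3-\sqrt3}2\approx0.634 .$$
By (7.1), $\Gamma(L^p)>\frac12$ for every $p\in(1,\infty)$, and $\Gamma(L^p)\to\frac12$ as $p\to1$ or $p\to\infty$. Hence the constant $\frac12$ of [10] is the largest one that works in all spaces. At the other end of the range, $\gamma_n=(n+4)^{-1/2}$ is admissible in $L^p[0,1]$ exactly when $p\le2$.

For one convex function and a fixed parameter in $L^p[0,1]$, Theorems 5.1 and 7.1 show that the weakest sufficient condition on the tail of $\{\gamma_n\}\subset(0,\frac12]$ is $\sum\gamma_n^2=\infty$ when $1<p<2$, and $\sum\gamma_n=\infty$ when $p=2$. We do not determine this condition for $p>2$. We also leave open whether Theorem 6.1 holds without the assumption of 2-uniform convexity or 2-uniform smoothness.
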